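# THE LIMITS OF COVERING BALLS FOR NEAREST NEIGHBOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A cover tree rules out points by enclosing them in a ball that is centered at a data point and misses the query. We determine how far any search of this kind can be improved when the $n$ data points, together with the query, have expansion constant $c$. For $n\ge c^3$, the worst case requires $\Omega(c^3\log n/\log c)$ distance evaluations, *whatever* the space and preprocessing. A randomized ball tree of size $O(n)$ makes $O(c^3\log n)$ evaluations in expectation, so the optimal exponent is exactly 3. If expansion is measured between radii $r$ and $\lambda r$, the coefficient of $\log n$ can be made nearly linear in the expansion constant for every $\lambda>5$, and for no $\lambda<5$. At $\lambda=11/2$, every tree that keeps each center in its own subtree, as a cover tree does, is polynomially worse than this in the worst case. We also give a linear-size ball tree whose search visits $O(c^4\log n)$ nodes in expectation.

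## 1. INTRODUCTION

Let $S$ be a set of $n\ge2$ points in a metric space. An index for $S$ should find the point closest to a query $p$ while evaluating few distances to $p$. Many indexes rely on one inference: if a group of points lies within distance $\rho$ of a center $z$, then none of them is closer to $p$ than $d(p,z)-\rho$. Ball trees [Omo89] and cover trees [BKL06] are the familiar examples.

Beygelzimer, Kakade and Langford [BKL06] stated a query bound of $O(c^{12}\log n)$ for the cover tree and singled out the dependence on $c$ as the quantity to optimize. Curtin [Cur15] noticed a gap in the proof. Elkin and Kurlin confirmed the gap [EK22] and proved the same bound for a modified search [EK23]. Izbicki and Shelton [IS15] state a bound with exponent 6 for a simplified variant. One might hope to lower the exponent much further by changing the base, the centers, the radii or the order of traversal. We ask where this process must stop.

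Existing lower bounds do not say. Krauthgamer and Lee [KL05] show that black-box search is exponential in the doubling dimension, without fixing the exponent. Pestov [Pes13] shows that metric trees are superpolynomial in the dimension on certain random datasets. We know of no earlier result that determines the exponent for a class of searches containing the cover tree.

1.1. **Measuring Expansion.** Write $X=S\cup\{p\}$ and $\delta=d(p,S)$, and let $B(x,r)$ be the closed ball in $X$. For $\lambda>1$, let $c_\lambda$ be the least number, at least 2, such that
$$|B(x,\lambda r)|\le c_\lambda|B(x,r)|\qquad\text{for all }x\in X,\ r>0.$$
The expansion constant of Karger and Ruhl [KR02] is $c=c_2$. Note that $c_{2^k}\le c^k$.

Their sampling idea gives a benchmark for unrestricted search. Suppose we hold a point $x$ at distance $r>0$ from $p$, and $k$ points of $S$ are strictly closer. These lie in $B(x,2r)\subset B(p,3r)$, which has at most $c_\lambda(k+1)$ points if $\lambda>3$. Scanning $B(x,2r)\cap S$ in random order finds a uniformly random closer point, or shows that there is none, in $O(c_\lambda)$ expected evaluations. With enough space, $O(c_\lambda\log n)$ expected evaluations therefore suffice, and in particular $O(c^2\log n)$.

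1.2. **New Results.** A *ball search*, defined in Section 2.1, is any search that rules out points only through balls centered in $S$. We show that no ball search reaches the benchmark.

| | Lower bound | Upper bound |
|---|---|---|
| Ball search, distances evaluated | $\Omega(c^3\log n/\log c)$ | $O(c^3\log n)$ |
| Ball tree, nodes tested | $\Omega(c^3\log n/\log c)$ | $O(c^4\log n)$ |

The lower bound holds for large $c$ and $n\ge c^3$. It allows unlimited space, randomization and any approximation factor. The upper bounds are for exact search in trees of size $O(n)$, and hold in expectation for each fixed query.

The exponent 3 reflects a sharper threshold. Define the *critical ratio* as the infimum of those $\lambda$ for which cost $K^{1+o(1)}\log n+K^{O(1)}$ is achievable whenever $c_\lambda\le K$.

| | Critical ratio |
|---|---|
| Unrestricted search (Section 1.1) | at most 3 |
| Ball search, distances evaluated | exactly 5 |
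| Ball tree, nodes tested | between $11/2$ and 13 |

The last two rows can differ because many nodes may share a center, whose distance is evaluated only once. In a cover tree, disjoint subtrees never share a center, so the lower bound in the last row applies to its distance evaluations as well. This holds for every base and every way of building the tree.

The lower bounds do not cover centers outside $S$, pruning by shells or hyperplanes, or greedy walks in a navigating net [KL04]. We do not analyze preprocessing time. A factor of $\log c$ remains open for evaluations, as does the exact exponent, between 3 and 4, for nodes tested.

## 2. CONSTRUCTING AND SEARCHING BALL TREES

2.1. **The Model.** A *ball tree* on $S$ is a rooted tree whose leaves are the points of $S$. Let $S_v$ be the set of leaves beneath node $v$. Each node has a center $z_v\in S$ and a radius $\rho_v$, subject to two invariants:

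(1) (covering) $d(z_v,x)\le\rho_v$ for all $x\in S_v$.

(2) (leaves) The leaf $x$ has center $x$ and radius 0.

A search begins by *testing* the root, which means obtaining the distance from $p$ to its center. It may *open* a tested node, which tests all of that node's children. For $p\notin S$, a tested internal node may be left unopened only if $d(p,z_v)>\rho_v$. Otherwise its ball gives no positive lower bound, and cannot be discarded by either an exact or an approximate search. The number of *evaluations* is the number of distinct centers tested.

More generally, a *ball search* is any procedure, with free access to distances within $S$, that satisfies the following condition when it stops on a query $p\notin S$:

> For every $x\in S$, it has evaluated $d(p,z)$ for some $z\in S$ with $d(z,x)<d(z,p)$.

The choice $z=x$ is allowed. Every search of a ball tree is a ball search, including Find-Nearest of [BKL06].

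The implementation in [BKL06] also caches the distance from each node to its parent. A child rejected through this cache and the triangle inequality would also be rejected by its own test. Our lower bounds on nodes tested therefore still apply to the number of children examined.

2.2. **Finding the Nearest Neighbor.** We use the usual best-first order.

**Algorithm 1** Best-First (ball tree $T$, query point $p$)

(1) Give each tested node $v$ the value $d(p,z_v)-\rho_v$. Test the root and put it in a priority queue.

(2) Remove a node $v$ of least value from the queue.

(3) If $v$ is a leaf, return it. Otherwise open $v$, put its children in the queue, and go to (2).

**Theorem 2.1.** *(Correctness) Best-First returns a nearest neighbor. Every opened node $v$ has $d(p,z_v)\le\delta+\rho_v$, and hence $S_v\subset B(p,\delta+2\rho_v)$.*

*Proof.* The queue always contains a node whose leaves include a nearest neighbor, and that node has value at most $\delta$. So every removed node has value at most $\delta$. The value of a leaf is its distance to $p$. □

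2.3. **Choosing Centers.** Fix constants $\epsilon\in(0,1/4]$ and $b\in(1,2]$, and associate the radius $r_j=b^j$ with each integer *scale* $j$. A set is *$t$-separated* if its pairwise distances exceed $t$. For every $j$, fix a maximal $\epsilon r_j$-separated set $N_j\subset S$.

Give the points of $S$ independent uniform priorities in $[0,1]$. For $y\in S$, the *leader* $\pi_j(y)$ is the point of least priority in $B(y,r_j)\cap S$. The *pivot* $\phi_j(y)$ is the point of $N_j$ nearest to the leader, with ties broken by a fixed rule. Thus
$$d(y,\phi_j(y))\le(1+\epsilon)r_j .$$
Taking minima in a common random order is a standard way to make overlapping balls agree [Coh97, CKR04].

2.3.1. *The shared tree.* Let $b=1+\epsilon$ and take any cover tree on $S$. We use the following properties from [BKL06]. Its level $C_i$ is $2^i$-separated, each node is one of its own children, and the descendants of a node in $C_i$ lie within $2^{i+1}$ of it.

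Put $\ell(j)=\lfloor\log_2(\epsilon r_j)\rfloor-1$. The shared tree has one node at scale $j$ for each $y\in C_{\ell(j)}$, and we call $y$ its *key*. The node's points are the descendants of $y$, and its parent is the node at scale $j+1$ containing them. Its center is $\phi_j(y)$ and its radius is $(1+2\epsilon)r_j$.

Covering holds because the points lie within $\epsilon r_j$ of the key. The keys at scale $j$ are $\epsilon r_j/4$-separated.

2.3.2. *The merged tree.* Let $b=2$. At scales where $r_j$ is below the smallest distance in $S$, every point forms a node centered at itself. Going upward, a node at scale $j-1$ with center $y$ gets a parent at scale $j$ with center $\phi_j(y)$, and parents with equal centers are merged.

The radius at scale $j$ is $2(1+\epsilon)r_j$, and covering follows by induction. Nodes at scale $j$ have distinct centers in $N_j$. This tree is a relative of the random sample hierarchies of [Cla99, HKMR04].

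2.4. **The Explicit Representation.** As described, both trees have infinitely many nodes. A *chain* is a maximal downward path of nodes with the same set of points. For a constant $L$, we keep only the first $L$ nodes and the last node of each chain. In the chain of the whole set $S$ we keep only the last node, which becomes the root. In the chain of a single point, the leaf serves as the last node. An edge that bypasses deleted nodes is a *shortcut*.

**Theorem 2.2.** *(Space bound) In any metric, both explicit trees have $O(n)$ nodes.*

*Proof.* The point sets of the chains are distinct, and any two are nested or disjoint. So there are at most $2n-1$ chains, each keeping at most $L+1$ nodes. □

## 3. THE QUERY ANALYSIS

Fix constants $\lambda>5$ and $\mu>2$, and numbers $K\ge K'$ with $c_\lambda\le K$ and $c_\mu\le K'$. Our bounds are in terms of
$$F=\frac{K\ln K\,\ln n}{\ln(1+K/K')}.$$
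We use two settings.

- If $\mu=\lambda$ and $K'=K$, then $F=O(K\log K\log n)$.
- If $\lambda=2^k$, $\mu=2^{k-1}$, $K=c^k$ and $K'=c^{k-1}$, with $k\in\{3,4\}$, then $F=O(c^k\log n)$.

Write $V(r)=|B(p,r)|$. For any constants $0<\eta<A$,
$$\sum_j\ln\frac{V(Ar_j)}{V(\eta r_j)}=O(\log n).\tag{1}$$
Indeed, $Ar_j\le\eta r_{j+s}$ for a constant integer $s$, and after this substitution the sum telescopes to at most $s\ln(n+1)$.

3.1. **Counting Scales and Pivots.** Fix a constant $A\ge1$. Call scale $j$ *busy* if $B(p,Ar_j)$ contains two points at least $r_j/A$ apart. This does not depend on the priorities. The first lemma is a variant of the growth bound of [BKL06].

**Lemma 3.1.** *(Scale bound) There are $O(K'\log n)=O(F)$ busy scales.*

*Proof.* If $j$ is busy, some point $x$ has $D=d(p,x)\in[r_j/(2A),Ar_j]$. The ball $B(x,2D/3)$ lies in $B(p,2D)$ and is disjoint from $B(p,D/4)$. After its radius is multiplied by $\mu$, it contains $B(p,D/4)$. It therefore has at least $V(D/4)/K'$ points, and
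$$\frac{V(2Ar_j)}{V(r_j/(8A))}\ge\frac{V(2D)}{V(D/4)}\ge1+\frac1{K'}.$$
Now apply (1). The bound $K'\log n=O(F)$ follows from $\ln(1+K/K')\le K/K'$. □

The next lemma shows that the points near $p$ choose few pivots between them.

**Lemma 3.2.** *(Pivot bound) Let $0<\alpha<\min(\lambda,\mu)$ be a constant. For each $j$, let $Y_j\subset S$ be $\epsilon r_j/4$-separated and independent of the priorities. Let $M_j$ be the number of distinct pivots $\phi_j(y)$ over those $y\in Y_j$ with*
$$d(p,y)\le\alpha r_j\quad\text{and}\quad d(p,\pi_j(y))\le(\lambda-\alpha)r_j .$$
*Then the sum of $\mathbb E M_j$ over the busy scales is $O(F)$.*

*Proof.* Since $\lambda>5$ and $\mu>2$, there is a constant $\eta\in(0,\epsilon/2)$ such that
$$\eta\le\mu-\alpha,\qquad \lambda\left(\tfrac\epsilon2-\eta\right)\ge\tfrac{5\epsilon}2+\eta,\qquad \mu\left(\tfrac\epsilon2-\eta\right)\ge\epsilon+2\eta .$$
Fix $j$ and put $r=r_j$, $t_j=V(\lambda r)/V(\eta r)-1$ and $h_j=\min(K,K't_j)$. We treat leaders far from $p$ and near $p$ separately.

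Let $U$ be the set of points whose distance to $p$ lies in $(\eta r,(\lambda-\alpha)r]$. For $y\in B(p,\alpha r)$ we have $B(p,(\lambda-\alpha)r)\subset B(y,\lambda r)$ and $B(p,\eta r)\subset B(y,\mu r)$. Hence
$$|B(y,r)|\ge m:=\max\left(\frac{V((\lambda-\alpha)r)}{K},\frac{V(\eta r)}{K'}\right),$$
and $|U|/m\le h_j$. If also $y\in S$, at least $m/2$ points of $B(y,r)$ belong to $S$.

Let $N=\max(2,|Y_j\cap B(p,\alpha r)|)$. The balls of radius $\epsilon r/8$ around the points of $Y_j\cap B(p,\alpha r)$ are disjoint, and each contains all the others after a constant number of expansions by $\lambda$. So $N\le K^{O(1)}$.

Set $\tau=2\ln N/m$. For each of these points $y$, the leader has priority above $\tau$ with probability at most $e^{-\tau m/2}=1/N$. The expected number of points of $U$ with priority at most $\tau$ is at most $\tau|U|$. The expected number of distinct leaders in $U$ is therefore at most $1+2h_j\ln N$. Each leader determines one pivot.

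The remaining leaders lie in $B(p,\eta r)$, so their pivots lie in $N_j\cap B(p,(\epsilon+\eta)r)$. At most one of these pivots is within $\epsilon r/2$ of $p$. Around each of the others, take the ball of radius $(\epsilon/2-\eta)r$. These balls are disjoint and lie in $B(p,3\epsilon r/2)\setminus B(p,\eta r)$. By the choice of $\eta$, each contains $B(p,3\epsilon r/2)$ after expansion by $\lambda$, and contains $B(p,\eta r)$ after expansion by $\mu$. So there are at most $h_j$ of them.

We have shown that $\mathbb EM_j\le2+O(h_j\ln K)$. By concavity of the logarithm,
$$h_j\le\frac{K\ln(1+t_j)}{\ln(1+K/K')}.$$
The result follows from (1) and Lemma 3.1. □

3.2. **Distance Evaluations.** We are ready for the main upper bound.

**Theorem 3.3.** *(Evaluation bound) With suitable absolute constants $\epsilon$ and $L$, Best-First on the shared tree makes $O(c^3\log n)$ expected evaluations for any fixed query $p$ such that $S\cup\{p\}$ has expansion constant $c$. For each fixed $\lambda>5$, with constants depending on $\lambda$, it makes $O(K\log K\log n)+K^{O(1)}$ expected evaluations whenever $c_\lambda\le K$.*

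*Proof.* Put $\alpha=(\lambda-1)/2$, and choose $\epsilon$ so that $\beta=\alpha-2-7\epsilon$ is positive. For the first claim take $\lambda=8$, $\mu=4$ and $\epsilon=1/100$, so that $\alpha=3.5$ and $\beta=1.43$. For the second take $\mu=\lambda$. Choose $L$ with $\epsilon b^L/4\ge2\alpha$.

Testing the root costs one evaluation. Consider an opened node $v$ at scale $j+1$. Since $2(1+2\epsilon)(1+\epsilon)\le2+7\epsilon$, Theorem 2.1 gives
$$S_v\subset B(p,\delta+(2+7\epsilon)r_j).\tag{2}$$

Suppose first that $\delta\le\beta r_j$, so that $S_v\subset B(p,\alpha r_j)$. The node $v$ is either the last of its chain or among the first $L$. Hence $S_v$ is contained in a node with at least two children, at a scale between $j+1$ and $j+L+1$. The points of that node have diameter $O(r_j)$ and include two keys more than $\epsilon r_j/4$ apart. So $j$ is busy, for a suitable constant $A$.

If $v$ does not start a shortcut, its children are at scale $j$. Their keys lie within $\alpha r_j$ of $p$, and their leaders lie within $(\alpha+1)r_j=(\lambda-\alpha)r_j$. By Lemma 3.2 with $Y_j=C_{\ell(j)}$, all such children together have $O(F)$ distinct centers in expectation.

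If $v$ starts a shortcut, its chain begins at scale $j+L$. The key is constant along a chain, because an only child in a cover tree is a self-child. The keys of two such nodes at scale $j+1$ would be more than $\epsilon r_{j+L}/4\ge2\alpha r_j$ apart, which is impossible inside $B(p,\alpha r_j)$. So at most one shortcut is followed per busy scale, and Lemma 3.1 bounds their number by $O(F)$.

Now suppose that $\delta>\beta r_j$. The center of a child of $v$ is within $(1+2\epsilon)r_j$ of a point of $S_v$. By (2), it lies in $B(p,\gamma\delta)$, where $\gamma=1+(3+9\epsilon)/\beta$. Since $V(r)=1$ for $r<\delta$, this ball has $K^{O(1)}$ points. With the constants of the first claim we have $\gamma<4$, and it has at most $c^2$ points. □

3.3. **Nodes Tested.** The shared tree may test many nodes for each evaluation. The merged tree controls both costs, at the price of a larger exponent.

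**Theorem 3.4.** *(Node bound) With $L=1$ and $\epsilon=1/100$, Best-First on the merged tree tests $O(c^4\log n)$ nodes in expectation for any fixed query $p$ such that $S\cup\{p\}$ has expansion constant $c$. For each fixed $\lambda>13$, with constants depending on $\lambda$, it tests $O(K\log K\log n)+K^{O(1)}$ nodes in expectation whenever $c_\lambda\le K$.*

*Proof.* Choose $\epsilon,\beta>0$ with $13+14\epsilon+2\beta\le\lambda$, and put $\alpha=7+7\epsilon+\beta$. For the first claim take $\lambda=16$, $\mu=8$ and $\beta=0.9$, so that $\alpha=7.97<\mu$. For the second take $\mu=\lambda$.

Apart from the root, the last node of a chain is tested only if the first one is. It suffices to count first nodes. Let $u$ be a tested first node at scale $j$. Its parent $v$ is at scale $j+1$, was opened, and has at least two children. By Theorem 2.1,
$$d(p,z_u)\le\delta+\rho_v+(1+\epsilon)r_{j+1}=\delta+6(1+\epsilon)r_j .$$

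Suppose that $\delta\le\beta r_j$. The same inequality holds for a sibling of $u$, whose center is another point of $N_j$, so $j$ is busy for a suitable $A$. We have $z_u=\phi_j(y)$ for some $y\in N_{j-1}$. The leader of $y$ is within $\epsilon r_j$ of $z_u$, and hence within $(\alpha-1)r_j\le(\lambda-\alpha)r_j$ of $p$. It follows that $d(p,y)\le\alpha r_j$. Nodes at one scale have distinct centers, so Lemma 3.2 with $Y_j=N_{j-1}$ bounds the expected number of these nodes by $O(F)$.

If $\delta>\beta r_j$, then $S_u\subset B(p,\gamma\delta)$, where $\gamma=1+8(1+\epsilon)/\beta$. As in Theorem 2.2, there are at most $2V(\gamma\delta)$ such chains. This is $K^{O(1)}$ in general. For the first claim $\gamma<16$, and it is at most $2c^4$. □

## 4. THE LOWER BOUNDS

4.1. **From Gadgets to Datasets.** A *gadget* is a finite metric space $G$ with at least two points and with positive integer weights of total $W$. Define $c_\lambda(G)$ as before, with weight in place of cardinality. We nest copies of $G$ so that a search must solve it many times.

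Given $n\ge W$, put $m=\lfloor\log n/\log W\rfloor$ and $\kappa=\lfloor n/W^m\rfloor$. The weight of a word in $G^m$ is the product of the weights of its letters. Assign to each word of weight $\omega$ between $\kappa\omega$ and $2\kappa\omega$ points, so that there are $n$ points in all. These points form $S$. Distances are defined in $m+1$ *stages*:

- If the words of two points first differ at position $t$, with letters $g$ and $g'$, their distance is $\sigma^td_G(g,g')$. This is stage $t$.
- The points of one word are equally spaced on a line segment of length $\sigma^{m+1}$, with the last position left vacant. This is stage $m+1$.

A *query* is a vacant position. We take $\sigma>0$ so small that every nonzero distance of one stage is more than eight times every distance of a later stage. This gives a metric on the points and queries. Write $S_w$ for the set of points whose word has prefix $w$.

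**Lemma 4.1.** *(Nesting) Let $p$ be any query.*

(1) *For $1<\lambda\le8$, both $S$ and $S\cup\{p\}$ have $c_\lambda\le\max(3c_\lambda(G),17)$.*

(2) *Suppose the word of $p$ has prefix $wg$, and $x\in S_{wy}$ for a letter $y\ne g$. If $z\in S$ satisfies $d(z,x)<d(z,p)$, then $z\in S_{wu}$ for a letter $u$ with $d_G(u,y)<d_G(u,g)$.*

*Proof.* An interval $[r,\lambda r]$ contains distances of at most one stage. If it contains none, concentric balls of radii $r$ and $\lambda r$ coincide. If the stage is $m+1$, both balls lie in one segment, and their sizes have ratio at most $2\lambda+1$. If the stage is $t\le m$, each ball is obtained by fixing the first $t-1$ letters and restricting letter $t$ to a ball of $G$. A word of weight $\omega$ has between $\kappa\omega$ and $3\kappa\omega$ points, with or without $p$, so the ratio is at most $3c_\lambda(G)$.

For (2), a point outside $S_w$ is equidistant from $x$ and $p$, and a point of $S_{wg}$ is closer to $p$. The letter $u=y$ satisfies the conclusion. For any other $u$, the two distances are $d_G(u,y)$ and $d_G(u,g)$ multiplied by the same factor. □

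4.2. **Ball Searches.** For a fixed integer $J\ge1$ and an integer $a\ge2$, let $G_J$ be the shortest path metric of the following graph.

Take a star with $a^{J+1}$ leaves and edges of length 1. A *group* consists of $J$ copies of this star, called layers $0,\dots,J-1$, in which corresponding vertices of consecutive layers are joined by edges of length $1/J$. Take $a^J$ groups, and join the center of layer 0 of each group to a root $o$ by an edge of length 1.

A leaf in layer $j$ has weight $a^j$, every star center has weight $a^J$, and the root has weight $a^{2J}$. The $a^{2J+1}$ leaves of layer 0 are the *targets*. The *fiber* of a target consists of its $J$ copies. In particular, $G_1$ is a tree of depth two with $a^3$ leaves.

**Lemma 4.2.** *(Star gadget) The gadgets have the following properties, with constants depending only on $J$.*

(1) *If $y$ is a target and $d(u,y)<d(u,o)$, then $u$ is in the fiber of $y$.*

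(2) *$c_2(G_1)=O(a)$.*

(3) *$c_\lambda(G_J)=O(a^{2J})$ for $\lambda=5-1/J$.*

*Proof.* If $u$ is outside the group of $y$, every path from $u$ to $y$ passes through $o$. Inside the group, the center of layer $j$ is at distance $1+j/J$ from both $y$ and $o$. A leaf of layer $j$ outside the fiber is at distance $2+j/J$ from both. This proves (1).

In $G_1$, a ball around a leaf has weight of order $1,a,a^2,a^3$ for radii in $[0,1)$, $[1,2)$, $[2,4)$, $[4,\infty)$ respectively. Around a star center, the weight has order $a,a^2,a^3$ for radii in $[0,1)$, $[1,3)$, $[3,\infty)$. Doubling a radius crosses at most one of these thresholds. Every ball around the root has weight between $a^2$ and $O(a^3)$. This proves (2).

The total weight of $G_J$ is $O(a^{3J})$, so (3) is immediate whenever the smaller ball contains a star center or the root. What remains is a ball around a leaf with $j/J\le r<(j+1)/J$, for some $0\le j<J$. This ball contains a leaf of layer at least $j$, so it has weight at least $a^j$. Since $(j+1)/J\le1$,
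$$\lambda r<(\lambda-1)\frac{j+1}{J}+\frac{j+1}{J}\le4+\frac jJ .$$
A leaf in layer $i$ of another group is at distance at least $4+i/J$. So the larger ball contains such leaves only for $i<j$, and they weigh $O(a^{2J+1}a^{j-1})=O(a^{2J+j})$ in total. The ball's own group, all the star centers and the root together weigh $O(a^{2J})$. The ratio is therefore $O(a^{2J})$. □

**Theorem 4.3.** *(Cubic lower bound) For every sufficiently large $c$ and every $n\ge c^3$, there are an $n$-point set $S$ and a query $p$, with both $S$ and $S\cup\{p\}$ of expansion constant at most $c$, on which every ball search makes $\Omega(c^3\log n/\log c)$ evaluations.*

**Theorem 4.4.** *(Ratios below five) For every $1<\lambda<5$ there is a $\gamma>0$ with the following property. For every sufficiently large $K$ and every $n\ge K^2$, there are an $n$-point set and a query with $c_\lambda\le K$ on which every ball search makes $\Omega(K^{1+\gamma}\log n/\log K)$ evaluations.*

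*Proof of both theorems.* Build $S$ from $G_J$ and let $p$ be the query of the word $o^m$. Fix $t<m$ and a target $y$, put $w=o^t$, and choose $x\in S_{wy}$. A ball search must evaluate some $z$ with $d(z,x)<d(z,p)$. By Lemmas 4.1(2) and 4.2(1), $z\in S_{wu}$ for a letter $u$ in the fiber of $y$. Thus $z$ determines both $t$ and $y$, and the search makes at least $ma^{2J+1}$ evaluations.

For Theorem 4.3, take $J=1$ and $a=\Theta(c)$, with a constant small enough that $W\le c^3$ and Lemma 4.1(1) gives expansion at most $c$. Then $m=\Omega(\log n/\log c)$.

For Theorem 4.4, choose $J$ with $5-1/J\ge\lambda$, and take $a=\Theta(K^{1/(2J)})$ small enough that $W\le K^2$ and $c_\lambda\le K$. This gives $\gamma=1/(2J)$. □

Together with Theorem 3.3, these results show that ball search has optimal exponent 3 and critical ratio 5.

4.3. **The Cost of Being a Tree.** So far we have not used the fact that the point sets of a tree are nested. Our last gadget has two kinds of queries. One is served well by grouping points into rows and the other by grouping them into columns, and no single tree serves both. Conflicts of this kind are familiar from lower bounds for hierarchical clustering [AR22]. Here the conflict must also respect the growth constraint.

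A *block* is an array of $a^8$ leaves with $a^6$ rows and $a^2$ columns. A *region* consists of $a$ blocks, and there are $a^2$ regions. The gadget $H$ has a vertex for every leaf, row, column, block and region, and a root $o$. Each vertex $u$ has a weight and a *height* $e(u)$.

| | leaf | row | column | block | region | root |
|---|---|---|---|---|---|---|
| Number | $a^{11}$ | $a^9$ | $a^5$ | $a^3$ | $a^2$ | 1 |
| Weight | 1 | $a$ | $a^3$ | $a^3$ | $a^3$ | $a^3$ |
| Height | 0 | 8 | 11 | 18 | 22 | 36 |

Join each leaf to its row and column, each row and column to its block, each block to its region, and each region to the root. The length of an edge is the difference in height of its ends, and $H$ has the shortest path metric. We regard a row or column vertex as belonging to the row or column it represents.

**Lemma 4.5.** *(Array gadget) Let $y$ be a leaf and $g$ its region vertex.*

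(1) *If $d(u,y)<d(u,g)$, then $u$ belongs to the row of $y$.*

(2) *If $d(u,y)<d(u,o)$, then $u$ belongs to the row or the column of $y$.*

(3) *$c_{11/2}(H)=O(a^8)$.*

*Proof.* If a shortest path from $y$ to $u$ reaches height $h$, then $d(u,y)+e(u)\ge2h$.

In (1), $u$ must lie below $g$, since otherwise every path from $y$ to $u$ passes through $g$. So $d(u,g)=22-e(u)$, and the shortest path stays below height 11. It uses only leaves and row vertices, and thus stays in one row.

In (2), $d(u,o)=36-e(u)$, so the path stays below height 18. If it used both a row vertex and a column vertex, it would descend to a leaf between them, giving $d(u,y)+e(u)\ge16+22>36$. So it stays in one row or one column.

The total weight is $O(a^{11})$, so (3) is immediate whenever the smaller ball contains a vertex of weight $a^3$. Such vertices weigh $O(a^8)$ altogether. Within one region, the rows weigh $a^8$ and the leaves weigh $a^9$. Three cases remain.

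- *A ball around a leaf with $r<8$.* The larger radius is below 44. It reaches no leaf of another block and no row of another region, so the larger ball weighs $O(a^8)$.
- *A ball around a leaf with $8\le r<11$.* This weighs at least $a$. The larger radius is below 64, so it reaches no leaf or row of another region. The larger ball weighs $O(a^9)$.
- *A ball around a row vertex with $r<10$.* This also weighs at least $a$. The larger radius is below 56, so again it reaches no leaf or row of another region, and the larger ball weighs $O(a^9)$. □

**Theorem 4.6.** *(Tree lower bound) For every sufficiently large $K$ and every $n\ge K^2$, there is an $n$-point set $S$ with the following property. For every ball tree on $S$, some query with $c_{11/2}\le K$ forces every search of the tree to test*
$$\Omega\left(K^{9/8}\log n/\log K\right)$$
*nodes. If $z_v\in S_v$ for all $v$, as in a cover tree, the same bound holds for evaluations. For a random tree, the bounds hold in expectation for some fixed query.*

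*Proof.* Build $S$ from $H$, with $a=\Theta(K^{1/8})$ small enough that $W\le K^2$ and every query has $c_{11/2}\le K$. We choose the word of the query one letter at a time. Let $w$ be the prefix chosen so far, and fix a point $x_y\in S_{wy}$ for each leaf $y$ of $H$.

Let $g$ be either $o$ or the region vertex of $y$, and let $p$ be a query with prefix $wg$. Define $v_g(y)$ to be the highest node on the tree path to $x_y$ whose ball misses $p$. It exists because the tree leaf $x_y$ qualifies. Every search tests it, since the balls of all its proper ancestors contain $p$.

This node does not depend on the later letters of $p$. Indeed, a center outside $S_{wg}$ is equidistant from all queries with prefix $wg$, while a ball centered in $S_{wg}$ that contains $x_y$ contains all those queries.

Let $n_o$ be the number of distinct nodes $v_o(y)$. For a region vertex $g$, let $n_g$ be the number of distinct nodes $v_g(y)$ as $y$ ranges over that region. We make two observations.

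(a) By Lemmas 4.1(2) and 4.5(2), the leaves $y$ with a given value of $v_o(y)$ lie in the union of one row and one column. Fix such a row and column, and call those of the leaves that lie in the row *exceptional*. There are at most $a^2n_o$ exceptional leaves in all.

(b) Let $g$ be the region vertex of $y$. By Lemmas 4.1(2) and 4.5(1), the center of $v_g(y)$ lies in $S_{wu}$ for some $u$ in the row of $y$. Since $d_H(u,o)>d_H(u,g)$, its ball also misses the queries with prefix $wo$. So $v_o(y)$ is $v_g(y)$ or an ancestor of it.

Suppose that two unexceptional leaves $y,y'$ of region $g$ have $v_g(y)=v_g(y')$. By (b), they share a row and satisfy $v_o(y)=v_o(y')$. By (a), they also share a column, so $y=y'$. Hence $\sum_gn_g\ge a^{11}-a^2n_o$, where the sum is over the $a^2$ regions. Equivalently,
$$n_o+\frac1{a^2}\sum_gn_g\ge a^9.$$
Some letter $g$, either $o$ or a region vertex, therefore has $n_g\ge a^9/2$, and we append it to $w$. For a random tree, take expectations in this inequality before choosing the letter.

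The nodes counted in this step have centers in $S_w\setminus S_{wg}$, so different steps count different nodes. The total is at least $ma^9/2=\Omega(K^{9/8}\log n/\log K)$.

Finally, each counted node has a ball that misses $p$, while none of its proper ancestors does. So no counted node is an ancestor of another, and their point sets are disjoint. If every center lies in its own point set, their centers are distinct. □

On these same datasets and queries, the shared tree makes $O(K\log K\log n)+K^{O(1)}$ expected evaluations by Theorem 3.3. Once $n$ is large enough in terms of $K$, it improves on the worst case of every cover tree by a factor of $\Omega(K^{1/8}/\log^2K)$.
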